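# Best Subset Selection on Trees Takes Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider choosing the best $k$ of $n$ observation variables for the linear prediction of a variable $Z$, when the non-zero covariances among the observation variables form a tree. Polynomial algorithms are known if $Z$ is itself a node of the tree, and if the budget $k$ is replaced by a price per variable. We show that without these modifications, the problem has intermediate complexity. It can be solved exactly in time $n^{\mathrm{polylog}\,n}$ for every condition number, and it requires time $n^{\Omega(\log n)}$ under the Exponential Time Hypothesis.

The algorithm extends to a dichotomy. On a minor-closed class of covariance graphs, subset selection is NP-hard if the class contains all chains of triangles, and is solvable in quasi-polynomial time otherwise.

Our main tool is a substitute for Lagrange multipliers. Away from polylogarithmically many nodes, an optimal solution is supported by non-linear price functions that are odd and come from a small family of low-dimensional spaces.

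## 1. INTRODUCTION

A regression model is often limited to a fixed number of measurements. Given the covariance matrix $C$ of observation variables $X_1,\ldots,X_n$, and the vector $\mathbf b$ of their covariances with $Z$, one then faces the *subset selection problem*:

> Given $C$, $\mathbf b$ and $k$, find a set $S$ of $k$ variables minimizing $\mathrm{Err}(Z,S)=\mathrm{Var}[Z]-\mathbf b_S^TC_S^{-1}\mathbf b_S$, or equivalently, maximizing $R^2_{Z,S}$.

Das and Kempe [8] proposed studying this NP-hard problem through the graph of non-zero covariances. They defined two such graphs: $G(C,\mathbf b)$, which has a node for $Z$, and $\tilde G(C)$, which contains only the $X_i$. They gave a polynomial algorithm when $G(C,\mathbf b)$ is a tree.

That hypothesis lets $Z$ be correlated with only one variable in each component of $\tilde G(C)$. We ask what happens when $\tilde G(C)$ is a tree and $Z$ is arbitrary. The best choice inside a subtree then depends on a real number, namely the regression coefficient at the subtree's parent. Through the budget, it also competes with all other subtrees. The issue is how many different choices can be optimal.

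### 1.1 Our Results

All algorithms below are deterministic and exact. Running times omit a factor polynomial in the input length. ETH denotes the Exponential Time Hypothesis [14].

1. If $\tilde G(C)$ is a forest, subset selection can be solved in time $n^{O(\log^{21}n)}$ (Section 4).

2. Under ETH, it cannot be solved in time $n^{o(\log n)}$, even on trees of maximum degree 3 (Section 5). Under ETH, the problem is therefore neither polynomial nor NP-hard.

3. If $\tilde G(C)$ ranges over a minor-closed class, the problem is NP-hard when the class contains all chains of triangles, and quasi-polynomial otherwise (Section 6). The second case includes all graphs that become forests after a constant number of nodes are deleted.

The upper bounds rest on a statement about integers and prices, proved in Section 3. We have not optimized the exponent 21, and it does not match the lower bound.

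### 1.2 Related Work

Besides their tree algorithm, Das and Kempe [8] give a polynomial algorithm when all but a constant number of variables are uncorrelated. They also give an FPTAS for constant bandwidth and polynomially bounded condition number. Del Pia, Dey and Weismantel [9] solve the case of uncorrelated blocks of constant size with a constant number of additional variables.

The closest result is due to Bhathena, Fattahi, Gómez and Küçükyavuz [3]. For trees and arbitrary $\mathbf b$, they solve in time $O(n^2)$ the *penalized* problem, in which variables have prices and there is no budget. Varying a common price finds the best $k$-subset only when $k$ lies on the convex envelope of the error curve. Our lower bound shows that the remaining values of $k$ are harder. The same authors treat the penalized problem at bounded treewidth, under assumptions on volume growth and on a margin parameter [4].

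Bienstock and Chen [5] give approximation algorithms for constrained problems of bounded treewidth. They prove NP-hardness at treewidth two by encoding running sums, an idea we reuse in Section 6. The penalized problem is also known to be NP-hard at bandwidth two (see [12]). To our knowledge, neither a subexponential exact algorithm nor a superpolynomial lower bound was known for trees with a budget.

Several of our techniques are borrowed. Exchanging parts of two solutions is standard for submodular functions [17]. Counting parametric solutions level by level follows Gusfield [13] and Mulmuley [15]. Non-linear prices are classical in integer programming duality [18]. Erdős and Sárközy [11] used sunflowers to find disjoint sets with equal sums. We also use a theorem of Alon, Hanneke, Holzman and Moran [1] on partial concept classes, and the structure theory of Bougeret, Jansen and Sau [7].

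## 2. PRELIMINARIES

We write $G=\tilde G(C)$ and $V=\{1,\ldots,n\}$, with $n\ge2$. We assume that $C$ is positive definite. We do not normalize variances, so we may take $C$ and $\mathbf b$ to be integral. For $U\subseteq V$, the *boundary* $\partial U$ is the set of nodes outside $U$ with a neighbor in $U$.

To break ties, let $\omega(S)=(\prod_{v\in V}c_{vv})^{-2}\sum_{v\in S}2^{-v}$. The denominator of $\mathbf b_S^TC_S^{-1}\mathbf b_S$ is at most $\det C_S\le\prod_vc_{vv}$. Hence the numbers $\omega(S)-\mathbf b_S^TC_S^{-1}\mathbf b_S$ are pairwise distinct, and the $k$-set minimizing them is optimal.

**Definition 2.1 (Lists).** *For $S\subseteq U\subseteq V$ and $y\in\mathbb R^{\partial U}$, let*
$$f_U(S,y)=\omega(S)+\min\{x^TC_Ux-2\mathbf b_U^Tx+2x^TC_{U,\partial U}\,y\;:\;x\in\mathbb R^U,\ \mathrm{supp}(x)\subseteq S\}.$$
*The* list *$L(U)$ consists of the sets $S\subseteq U$ for which there is a $y$ with $f_U(S,y)<f_U(R,y)$ for all other $R\subseteq U$ of size $|S|$.*

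The minimizer $x$ is unique, and $f_U(S,\cdot)$ is a polynomial of degree at most 2. The list $L(V)$ contains an optimal set for every $k$.

**Lemma 2.2.** *Let $x$ be the minimizer for $f_U(S,y)$, extended by $y$. Let $U_1,\ldots,U_m\subseteq U$ be disjoint and pairwise non-adjacent, and let $y_i$ be the restriction of $x$ to $\partial U_i$. If $S'$ arises from $S$ by replacing each $S\cap U_i$ with some $R_i\subseteq U_i$, then*
$$f_U(S',y)-f_U(S,y)\le\sum_i\big(f_{U_i}(R_i,y_i)-f_{U_i}(S\cap U_i,y_i)\big).$$
*In particular, $S\in L(U)$ implies $S\cap U'\in L(U')$ for all $U'\subseteq U$.*

**Proof.** The restriction of $x$ to $U_i$ is the minimizer for $f_{U_i}(S\cap U_i,y_i)$. Replace it with the minimizer for $f_{U_i}(R_i,y_i)$. No term of the objective involves two different $U_i$, so the changes add up. ■

A graph of constant treewidth $w$ has a rooted binary tree decomposition of depth $O(\log n)$ with bags of size at most $3w+3$, computable in polynomial time [6]. The *cluster* of a bag is the set of graph nodes occurring only in the subtree rooted at that bag. Three properties follow from the definition of a tree decomposition:

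- A cluster has at most $3w+3$ outside neighbors.
- A cluster consists of the clusters of its children and at most $3w+3$ *own* nodes.
- Clusters of different bags at the same depth are disjoint and non-adjacent.

We use the following facts from real algebraic geometry [2].

**Fact 2.3.** *Fix $c$, and consider $m\ge2$ polynomials of degree at most 2.*

*(a) If they have $c$ variables and rational coefficients, one can decide in polynomial time whether they are all positive at some point.*

*(b) If their variables are $(\theta,z)\in\mathbb R^p\times\mathbb R^c$, let $\Sigma(\theta)$ be the set of sign vectors attained as $z$ varies. Then $\Sigma(\theta)$ takes at most $m^{O(p)}$ values, where the constant depends only on $c$.*

For (b), apply the cylindrical projection operator $c$ times. This gives $m^{O(1)}$ polynomials in $\theta$ of bounded degree. Their sign conditions have $m^{O(p)}$ connected components, and $\Sigma$ is constant on each.

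The next lemma reduces the design of algorithms to counting.

**Lemma 2.4.** *Fix $w$. If $G$ has treewidth at most $w$, and $|L(U)|\le N$ whenever $|\partial U|\le3w+3$, then subset selection can be solved in time $(nN)^{O(1)}$.*

**Proof.** We compute $L(U)$ for all clusters, bottom-up. Form the $O(N^2)$ unions of one set from each child's list and a set of own nodes. By Lemma 2.2, these include all of $L(U)$. Using Fact 2.3(a), keep a union $S$ if for some $y$ it strictly beats all other unions of its size.

Every member of $L(U)$ is kept. Conversely, a kept set $S$ wins on an open set of vectors $y$. The polynomials $f_U(R,\cdot)$ are distinct, because they differ at $y=0$. At some point of the open set, the best of all sets of size $|S|$ is therefore unique. That set belongs to $L(U)$, so it is one of the unions, and must be $S$. ■

## 3. ODD PRICE FUNCTIONS

Suppose that changing the number of selected variables in some region by $\delta$ costs $\pi(\delta)$. A Lagrange multiplier is a linear function $\mu\le\pi$. It exists only if no collection of changes summing to zero has negative cost.

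We will only be able to exclude *short* collections. This does not give a linear price, as the example $\pi(n)=-1$, $\pi(-1)=0$ shows. However, our exchange argument needs only that $\mu$ be *odd*, meaning $\mu(-\delta)=-\mu(\delta)$. General odd functions have $n$ parameters, which is too many for counting. This section shows that far fewer suffice.

Let $d=O(\log n)$ be the least positive integer with $2^d>dn+1$, and let $r=5d^5$. Among any $d$ integers in $[-n,n]$, two different subsets have the same sum. The integers thus satisfy a non-trivial *signed relation*, that is, one with coefficients in $\{0,\pm1\}$.

**Lemma 3.1.** *There is a family $\mathcal M$ of $2^{O(\log^4n)}$ vector spaces of odd functions $\{-n,\ldots,n\}\to\mathbb R$, each of dimension $O(\log^2n)$, with the following property. Let $D\subseteq\{\pm1,\ldots,\pm n\}$ and $\pi:D\to\mathbb R$. Suppose that $\sum_j\pi(\delta_j)\ge0$ for every multiset of at most $r$ elements $\delta_j\in D$ with sum zero. Then some space in $\mathcal M$ contains a function $\mu$ with $\mu\le\pi$ on $D$.*

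A *short relation* on $D$ is a vector $a\in\mathbb Z^D$ with $\sum_\delta a_\delta\delta=0$ and $\|a\|_1\le d$. Let $\Lambda(D)$ be the lattice generated by the short relations. A function on $D$ is *additive* if it is orthogonal to $\Lambda(D)$. Let $\mathrm{core}(D)$ be the union of the supports of the non-negative short relations. We first deal with elements outside the core.

**Lemma 3.2.** *There is a family of $2^{O(\log^3n)}$ sets that contains, for every $D\subseteq\{\pm1,\ldots,\pm n\}$, a set $P$ with*
$$D\setminus\mathrm{core}(D)\subseteq P,\qquad P\cap(-D)=\emptyset,\qquad P\cap(-P)=\emptyset.$$

**Proof.** A class of partial 0/1 functions *shatters* a set if every 0/1 labeling of the set is the restriction of a member. Alon et al. [1] prove the following. If a class on $m$ points shatters no $d$-set, then there are $m^{O(d\log m)}$ total functions such that each member extends to one of them.

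Associate with $D$ the partial function that is 1 on $D\setminus\mathrm{core}(D)$ and 0 on $-D$. It is well defined, since $\delta,-\delta\in D$ implies $\delta\in\mathrm{core}(D)$.

Suppose that $\delta_1,\ldots,\delta_d$ were shattered. Take a signed relation $\sum_j\epsilon_j\delta_j=0$ with some $\epsilon_j=1$. Take a set $D$ that labels $\delta_j$ with 1 when $\epsilon_j=1$, and with 0 when $\epsilon_j=-1$. All non-zero terms $\epsilon_j\delta_j$ lie in $D$, and hence in $\mathrm{core}(D)$. This contradicts the label 1.

So the theorem applies. If $P'$ is the set on which the extension for $D$ equals 1, take $P=P'\setminus(-P')$. ■

**Proof of Lemma 3.1.** We approximate $\pi$ in stages, starting from $D_0=D$ and $\pi_0=\pi$. In stage $i$, solve the linear program that chooses an additive function $\phi_i$ on $D_i$ and the least $\eta_i\ge0$ with $\phi_i\le\pi_i+\eta_i$ on $D_i$. If $\eta_i=0$, stop. Otherwise, set
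$$\pi_{i+1}=\pi_i-\phi_i,\qquad D_i'=\{\delta\in D_i:\pi_{i+1}(\delta)\le\eta_i\},\qquad D_{i+1}=\mathrm{core}(D_i').$$

Let $B_i$ be a maximal subset of $D_i$ with no non-trivial signed relation. Then $|B_i|<d$, and each element of $D_i$ is a signed sum of distinct elements of $B_i$. Additive functions are therefore determined by their values on $B_i$.

*Claim. If $\eta_i>0$, some $\delta_i\in D_i$ is not a signed sum of fewer than $d$ elements of $D_{i+1}$.*

Suppose otherwise, and write $\equiv$ for congruence modulo $\Lambda(D_i)$. Each unit vector is then congruent to an integer vector on $D_{i+1}$ of 1-norm less than $d$. By the definition of the core, each negated unit vector on $D_{i+1}$ is congruent to a non-negative integer vector on $D_{i+1}$ of 1-norm less than $d$. Consequently:

$(*)$ Every $a\in\mathbb Z^{D_i}$ is congruent to a non-negative integer vector supported on $D_{i+1}$, of 1-norm at most $d^2\|a\|_1$.

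Let $J=\{\delta\in D_i:\pi_{i+1}(\delta)=-\eta_i\}$. By minimality of $\eta_i$, no additive function is negative on all of $J$. Hence some probability vector $\lambda$ on $J$ is orthogonal to all additive functions, so it lies in the real span of the short relations. The additive functions form a space of dimension less than $d$. By Carathéodory's Theorem, we may thus assume that $\lambda$ has at most $d$ non-zero entries. Let $a=\lfloor3d^5\lambda\rfloor$, so that $2d^5<\|a\|_1\le3d^5$.

We show that $a$ is congruent to a much shorter vector. Let $\rho$ be the linear map that replaces each unit vector by its signed representation over $B_i$. It preserves congruence classes of integer vectors, and increases 1-norms by a factor of at most $d$. Its image has dimension less than $d$. We can therefore write $\rho(3d^5\lambda)=\sum_j\beta_j\rho(a_j)$, with real $\beta_j$ and fewer than $d$ short relations $a_j$. The integer vector
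$$a'=\rho(a)-\sum_j\lfloor\beta_j\rfloor\rho(a_j)$$
satisfies $a'\equiv a$ and $\|a'\|_1\le d^2+d^3\le2d^3$.

By $(*)$, there is a non-negative $a''\equiv-a'$ on $D_{i+1}$ with $\|a''\|_1\le2d^5$. The vector $a+a''$ is non-negative, lies in $\Lambda(D_i)$, and has 1-norm at most $r$. Since $\Lambda(D_i)\subseteq\Lambda(D_j)$ for $j\le i$, it is orthogonal to $\phi_0,\ldots,\phi_i$. Thus
$$\langle a+a'',\pi\rangle=\langle a+a'',\pi_{i+1}\rangle\le\eta_i(\|a''\|_1-\|a\|_1)<0.$$
This contradicts the hypothesis on $\pi$, and proves the claim.

If $\eta_0,\ldots,\eta_{d-1}$ were all positive, then $\delta_0,\ldots,\delta_{d-1}$ would satisfy a signed relation. Its first term $\delta_i$ would be a signed sum of later terms, all of which lie in $D_{i+1}$. So the process stops at some stage $s<d$.

*Construction of $\mu$.* Extend $\phi_i$ to an odd function on $\{-n,\ldots,n\}$ as follows. For $\delta>0$, use the lexicographically first signed representation of $\delta$ over $B_i$, and the value 0 if there is none. By additivity, this agrees with $\phi_i$ on $D_i$. Let $P_i$ be the set given by Lemma 3.2 for $D_i'$. Put $\mu_s=\phi_s$, and for $i<s$ put $\mu_i=\phi_i+\nu_i$, where
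$$\nu_i(\delta)=\begin{cases}-\eta_i&\text{if }\delta\in P_i,\\ \eta_i&\text{if }-\delta\in P_i,\\ \max(-\eta_i,\min(\eta_i,\mu_{i+1}(\delta)))&\text{otherwise.}\end{cases}$$
All these functions are odd.

We show $\mu_i\le\pi_i$ on $D_i$ by backward induction. This holds for $i=s$. For $i<s$, we need $\nu_i\le\pi_{i+1}$ on $D_i$, where we know that $\pi_{i+1}\ge-\eta_i$.

- If $\delta\notin D_i'$, then $\nu_i(\delta)\le\eta_i<\pi_{i+1}(\delta)$.
- If $\delta\in P_i$, then $\nu_i(\delta)=-\eta_i\le\pi_{i+1}(\delta)$.
- Otherwise, $\delta\in D_{i+1}$ and $-\delta\notin P_i$. Then $\nu_i(\delta)\le\max(-\eta_i,\mu_{i+1}(\delta))\le\pi_{i+1}(\delta)$.

So $\mu=\mu_0$ satisfies $\mu\le\pi$.

*Counting.* There are $2^{O(\log^4n)}$ choices for $s$, the $B_i$ and the $P_i$. Given these, $\mu$ depends on at most $d^2$ real parameters, namely the $\eta_i$ and the values of $\phi_i$ on $B_i$. Each $\mu_i(\delta)$ equals one of the linear forms $\phi_i(\delta)+\cdots+\phi_j(\delta)+\epsilon\eta_j$ with $\epsilon\in\{0,\pm1\}$. All maxima and minima are therefore resolved by $O(nd^2)$ hyperplanes in parameter space. Their arrangement has $n^{O(d^2)}$ faces, and on each face $\mu$ is linear in the parameters. For each face, we put the span of the resulting functions $\mu$ into $\mathcal M$. ■

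## 4. TREE COVARIANCE GRAPHS

This section establishes our main upper bound.

**Theorem 4.1.** *If $\tilde G(C)$ is a forest, then for arbitrary $\mathbf b$, optimal subsets of all sizes can be found in time $n^{O(\log^{21}n)}$.*

For use in Section 6, we allow a subgraph $H_v$ to hang from each node $v$ of the forest.

**Lemma 4.2.** *Fix $t$. Let $U\subseteq V$ with $|\partial U|\le t$ be the disjoint union of a set $T$ inducing a forest and sets $H_v$ for $v\in T$. Suppose that $\partial H_v\subseteq\partial U\cup\{v\}$ and $|L(H_v)|\le N$ for all $v$. Then $|L(U)|\le(nN)^{O(\log^{21}n)}$.*

Theorem 4.1 follows from Lemmas 2.4 and 4.2, with all $H_v$ empty.

Replacing some $X_v$ by $-X_v$ does not change any list. Since $T$ is a forest, we may thus assume that $c_{uv}<0$ on all its edges. An *option* at $v$ is a set $O$ or $O\cup\{v\}$ with $O\in L(H_v)$. By Lemma 2.2, every member of $L(U)$ is a union of one option per node.

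Fix a decomposition of $T$ as in Section 2, with bags of size at most 6. For $Q\subseteq T$, write $\hat Q=Q\cup\bigcup_{v\in Q}H_v$. For a cluster $Q$, let $W_Q$ be the set of its at most 6 neighbors in $T\setminus Q$. Then $\partial\hat Q\subseteq\partial U\cup W_Q$. We write $f_{\hat Q}(A,y,z)$ with $y\in\mathbb R^{\partial U}$ and $z\in\mathbb R^{W_Q}$.

**Definition 4.3 (Stability).** *Let $\theta=(\mu,y)$, where $\mu$ is odd. A union $A\subseteq\hat Q$ of one option per node of $Q$ is* $\theta$-stable *if there is a $z$ such that*
$$f_{\hat Q}(R,y,z)-f_{\hat Q}(A,y,z)>\mu(|R|-|A|)\tag{1}$$
*for all $R\subseteq\hat Q$ other than $A$. It is* stable *if this holds for some $y$ and some $\mu$ in a space of $\mathcal M$.*

We show that an optimal set is stable on almost all clusters, and then that there are few stable sets.

### 4.1 Few Clusters Are Unstable

**Lemma 4.4.** *Let $S\in L(U)$. At each depth, $S\cap\hat Q$ is stable for all but $O(\log^{17}n)$ clusters $Q$.*

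**Proof.** Fix a $y$ witnessing $S\in L(U)$, and the corresponding minimizer $x$. For a cluster $Q$, let $A=S\cap\hat Q$, and let $z$ be the restriction of $x$ to $W_Q$. Write $\Delta(R)$ for the left side of (1), and $\delta(R)=|R|-|A|$.

We claim that if $A$ is not stable, then there are $R_1,\ldots,R_r\subseteq\hat Q$, not all equal to $A$, with
$$\sum_j\delta(R_j)=0\qquad\text{and}\qquad\sum_j\Delta(R_j)\le0.\tag{2}$$
Suppose that there are none. For each attainable $\delta\ne0$, set $\pi(\delta)=\min\{\Delta(R):\delta(R)=\delta\}-\gamma$. Shorter sequences can be padded with copies of $A$, so $\pi$ satisfies the hypothesis of Lemma 3.1 for small $\gamma>0$. The resulting $\mu$ gives (1) when $\delta(R)\neq0$. When $\delta(R)=0$, inequality (1) follows from Lemma 2.2. So $A$ is stable.

Choose $p=O(r\log n)$ with $2^p\ge(2pn+1)^r$, and let $K=2p^2r=O(\log^{17}n)$. Suppose that $K$ clusters at one depth are unstable. By (2), each provides a vector $(\delta(R_1),\ldots,\delta(R_r))\in[-n,n]^r$.

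There are at least $(2pr)^p$ sets of $p$ of these clusters, and at most $2^p$ possible sums of their vectors. So at least $(pr)^p>p!(r-1)^p$ of the sets have the same sum. The Sunflower Lemma [10] states that more than $p!(r-1)^p$ sets of size $p$ include $r$ sets whose pairwise intersections coincide. Removing the common part leaves disjoint non-empty sets of clusters $I_1,\ldots,I_r$ with the same vector sum $\sigma$. By (2), the entries of $\sigma$ sum to zero.

For $j=1,\ldots,r$, form $S_j$ from $S$ as follows. For each $i$, use in every cluster of $I_i$ that cluster's set $R_{i+j}$, with indices modulo $r$. Then $|S_j|-|S|=\sum_i\sigma_{i+j}=0$. As $j$ varies, each of these clusters uses each of its $r$ sets once. Lemma 2.2 and (2) therefore give
$$\sum_j\big(f_U(S_j,y)-f_U(S,y)\big)\le0.$$
But $S$ is the unique best set of its size at $y$, and some $S_j$ differs from $S$. This is a contradiction. ■

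### 4.2 Few Sets Are Stable

Stability involves exponentially many inequalities. To count stable sets, we relax it to a test with few inequalities.

A *segment* of a cluster $Q$ is a set $E\subseteq Q$ that is a component of the forest on $Q\cup W_Q$ after at most 6 edges are deleted. There are $n^{O(1)}$ segments. For fixed $\theta=(\mu,y)$, we make the following definitions bottom-up.

- A *candidate* at $Q$ is a union of one survivor from each child and one option at each own node.
- A *rival* of a candidate $A$ is a set $R\ne A$ of one of two kinds. Either it arises from $A$ by changing one option, or it equals $(A\setminus\hat E)\cup(B\cap\hat E)$ for a segment $E$ and a candidate $B$.
- A candidate $A$ is a *survivor* if, for some $z$, inequality (1) holds for all its rivals.

By Lemma 2.2, the restriction of a $\theta$-stable set to a child is $\theta$-stable. By induction, every $\theta$-stable set is a survivor.

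**Lemma 4.5.** *For each $\theta$, each cluster has $(nN)^{O(1)}$ survivors.*

**Proof.** For each survivor, fix a witness $z$ and the corresponding minimizer $x$, extended by $z$.

*The value $x_v$ determines the option at $v$.* For an option $O$, let $g_O(\xi)=\omega(O\cap\{v\})+f_{H_v}(O\setminus\{v\},y,\xi)$, where $\xi$ is the value at $v$. Call $O$ *feasible* at $\xi$ if $v\in O$ or $\xi=0$. Suppose that a survivor uses $O$ and has $x_v=\xi$. Then $O$ is feasible. Re-optimizing only on $H_v$ shows that every other feasible option $O'$ satisfies
$$g_{O'}(\xi)-g_O(\xi)>\mu(|O'|-|O|).$$
Because $\mu$ is odd, at most one feasible option has this property at a given $\xi$.

These are $O(N^2)$ quadratic inequalities in $\xi$. So $\mathbb R$ splits into $O(N^2)$ intervals, some of them points, each of which determines the option. Number them from left to right, and let $\tau_v$ be the number of the interval containing $x_v$. It suffices to count the vectors $(\tau_v)_{v\in Q}$.

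*Two survivors cross rarely.* Let $A,B$ be survivors with vectors $x,x'$. In the forest on $Q\cup W_Q$, a *domain* is a component of $\{v:x_v>x'_v\}$ or of $\{v:x_v<x'_v\}$. We show that every domain meets $W_Q$, so there are at most 6 domains.

Suppose that a domain avoids $W_Q$. For each node of $W_Q$ in its tree, delete the edge by which the path to that node leaves the domain. The component $E$ containing the domain is a segment. Exchange $x$ with $x'$, and $A$ with $B$, on $\hat E$. Both survivors use the same $y$, so the sum of the two objective values changes only on the deleted edges $uv$. Each contributes
$$-2c_{uv}(x_u-x'_u)(x_v-x'_v)\le0,$$
because $c_{uv}<0$ and exactly one endpoint is in the domain.

If $A$ and $B$ agree on $\hat E$, the new vectors are again minimizers for $A$ and $B$, which contradicts uniqueness. Otherwise, the new sets are rivals of $A$ and $B$, of sizes $|A|+\delta$ and $|B|-\delta$ for some $\delta$. By (1), the sum of the objective values increases by more than $\mu(\delta)+\mu(-\delta)=0$. This is again a contradiction.

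*Counting.* Represent a survivor by the set $\{(v,j):\tau_v\ge j\}$, in a ground set of size $O(nN^2)$. Suppose that 12 pairs $(v,j)$ are shattered. Their nodes $v$ are necessarily distinct. Extend the forest to a tree, and match the 12 nodes by 6 paths of minimum total length. These paths are edge-disjoint.

By shattering, there are two survivors with $x>x'$ at one end of each path and $x<x'$ at the other. Contract each of their domains to a point. We obtain a tree with 6 edge-disjoint paths, each joining two distinct points out of at most 6. Some of these paths form a closed walk without repeated edges, which is impossible in a tree.

So no 12 pairs are shattered. The Sauer–Shelah Lemma [16] then bounds the number of survivors by $O(nN^2)^{11}$. ■

**Lemma 4.6.** *Each cluster has $(nN)^{O(\log^3n)}$ stable sets.*

**Proof.** Fix $M\in\mathcal M$, and let $\theta$ range over $M\times\mathbb R^{\partial U}$, which has dimension $O(\log^2n)$. We count the possible outcomes of the entire bottom-up process, one depth at a time.

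Fix the survivors at all greater depths. This fixes the candidates and rivals at the current depth, and by Lemma 4.5 there are $(nN)^{O(1)}$ of them. Each inequality (1) is a sign condition on a polynomial of degree at most 2 in $(\theta,z)$, where we use the same six variables $z$ for all clusters. The set $\Sigma(\theta)$ of Fact 2.3(b) determines all survivors at this depth. So there are $(nN)^{O(\log^2n)}$ possibilities.

Over all $O(\log n)$ depths, there are $(nN)^{O(\log^3n)}$ outcomes, each with $(nN)^{O(1)}$ survivors. Multiplying by $|\mathcal M|=n^{O(\log^3n)}$ gives the bound. ■

**Proof of Lemma 4.2.** Let $S\in L(U)$. Explore the decomposition from the root, and visit the children of $Q$ only if $S\cap\hat Q$ is unstable. By Lemma 4.4, we visit $O(\log^{18}n)$ clusters.

At each visited cluster, record whether $S\cap\hat Q$ is stable. If it is, record that set. If it is not, record the options at the own nodes. This record determines $S$. By Lemma 4.6, each entry has $(nN)^{O(\log^3n)}$ possible values, so $|L(U)|\le(nN)^{O(\log^{21}n)}$. ■

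## 5. A LOWER BOUND FOR TREES

We now show that superpolynomial time is necessary. The construction uses the binary digits of the budget to force logarithmically many separate choices.

**Theorem 5.1.** *Under ETH, subset selection cannot be solved in time $n^{o(\log n)}$, even if $\tilde G(C)$ is a tree of maximum degree 3 and the input has length polynomial in $n$.*

We describe instances by their error functions. A sum $\sum_j\alpha_j(\beta_j-\sum_i\gamma_{ji}x_i)^2$ with $\alpha_j>0$ equals $\mathrm E[(Z-\sum_ix_iX_i)^2]$ for $Z=\sum_j\beta_jY_j$ and $X_i=\sum_j\gamma_{ji}Y_j$. Here the $Y_j$ are independent, with mean 0 and variances $\alpha_j$.

**Proof.** Under ETH, Subset Sum with $m$ numbers of $O(m)$ bits cannot be solved in time $2^{o(m)}$. This follows from [14] and the standard reduction from 3-SAT.

Pad the instance so that $m=q^2$, and split the numbers into $q$ groups of size $q$. Let $A_i$ be the set of subset sums of group $i$, and subtract the target from all elements of $A_1$. We must decide whether there are $s_i\in A_i$ with $\sum_is_i=0$. Let $B\ge1$ be an integer bounding all these $|s|$, and put $\eta=1/(4(q+1)B)$.

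*The instance.* For each $s\in A_i$, create an *item* $p=(i,s)$, with
$$w_p=2^{i-1},\qquad a_p=1-\eta s,\qquad t_p=\frac{i+\eta s}{1-\eta s},$$
$$c_p=a_p^2t_p+2(q-i)(i+\eta s)-i(i-1)\eta s+\eta^2s^2.$$
We have $0<a_p<2$ and $|t_p-i|<1/2$, and the $t_p$ are distinct. Number the items by increasing $t_p$. For a set $I$ of items, let
$$F(I)=\sum_{p,p'\in I}a_pa_{p'}\min(t_p,t_{p'}).$$
Let $\Gamma$ be the least integer exceeding both $1+F(\text{all items})+\sum_p(|c_p|+w_p)$ and $16q^3(q+1)^2/\eta^2$. Put $h_p=\Gamma((q+1)w_p+1)+c_p$, which is at least $\Gamma$.

With $u_0=t_0=0$, the error function is
$$\sum_p\left[\frac{(u_p-u_{p-1})^2}{t_p-t_{p-1}}+\frac{(h_p-a_pu_p+z_{p,1})^2}{h_p}+\sum_{j=1}^{w_p-1}(z_{p,j}-z_{p,j+1})^2\right].$$
Let $W=2^q-1$, $E_0=\Gamma((q+1)W+q)$ and $\Upsilon=(q+1)(E_0+1)$. The regression coefficients are the $z_{p,j}$ and the differences $u_p-\Upsilon$. We set $k=n-W$, so at least $W$ coefficients must vanish.

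The quadratic part is positive definite. Its graph is a path with one further path hanging from each node. We have $n=2^{O(q)}$, and all numbers have $\mathrm{poly}(n)$ bits. We show that the optimum is less than $E_0+\eta^2$ exactly for yes-instances.

*Good solutions choose one item per group.* Consider a solution with error less than $E_0+\eta^2$. If $u_p=\Upsilon$ for some $p$, the first terms alone sum to at least $\Upsilon^2/(q+1)\ge E_0+1$. So only coefficients $z_{p,j}$ vanish. Let $I$ be the set of items having a vanishing coefficient. Then $w(I)=\sum_{p\in I}w_p\ge W$.

By the Cauchy–Schwarz Inequality, the last two terms for an item $p\in I$ sum to at least
$$\frac{(h_p-a_pu_p)^2}{h_p+w_p}\ge h_p-w_p-2a_pu_p.$$
The matrix of the form $\sum_p(u_p-u_{p-1})^2/(t_p-t_{p-1})$ has inverse $(\min(t_p,t_{p'}))_{p,p'}$. Hence
$$\min_u\Big[\sum_p\frac{(u_p-u_{p-1})^2}{t_p-t_{p-1}}-2\sum_{p\in I}a_pu_p\Big]=-F(I).\tag{3}$$
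The error is thus at least $\sum_{p\in I}(h_p-w_p)-F(I)$. By the choice of $\Gamma$, this forces
$$(q+1)w(I)+|I|\le(q+1)W+q.$$
So $w(I)=W$ and $|I|\le q$. The only way to write $2^q-1$ as a sum of at most $q$ powers of two is its binary expansion. Therefore $I$ has exactly one item $(i,s_i)$ from each group, and all $z_{p,j}$ with $p\in I$ vanish.

*The error of such a choice.* For any set $I$ of this form, the $z$-coefficients of the other items can be chosen to make their last two terms zero. An item $p\in I$ contributes $h_p-2a_pu_p+a_p^2u_p^2/h_p$.

The minimizer in (3) has $|u_p|\le2q(q+1)$. At this point, the non-negative terms $a_p^2u_p^2/h_p$ sum to less than $\eta^2$. So the least error for $I$ lies in $[E,E+\eta^2)$, where $E=E_0+\sum_{p\in I}c_p-F(I)$. Finally,
$$F(I)=\sum_{p\in I}a_p^2t_p+2\sum_{i<j}(i+\eta s_i)(1-\eta s_j)=\sum_{p\in I}c_p-\eta^2\Big(\sum_is_i\Big)^2.$$
Thus $E=E_0+\eta^2(\sum_is_i)^2$, which proves the equivalence.

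An $n^{o(\log n)}$ algorithm would now solve Subset Sum in time $2^{o(q^2)}=2^{o(m)}$. ■

## 6. MINOR-CLOSED CLASSES

We finally determine how far the algorithm extends. The *triangle chain* of length $m$ is a path $u_0,\ldots,u_m$ together with nodes $z_1,\ldots,z_m$, where $z_i$ is adjacent to $u_{i-1}$ and $u_i$.

**Theorem 6.1.** *Let $\mathcal G$ be a minor-closed class of graphs, and consider subset selection with $\tilde G(C)\in\mathcal G$. If $\mathcal G$ contains all triangle chains, the problem is NP-hard. Otherwise, it can be solved in time $n^{O(\log^cn)}$, for a constant $c$ depending on $\mathcal G$.*

We need the following properties of the graph parameter *bridge-depth*, denoted $\mathrm{bd}$.

**Theorem 6.2 (Bougeret, Jansen and Sau [7]).** *Bridge-depth is minor-monotone, is at least the treewidth, and is 0 only for the graph without nodes. Every non-empty connected graph $G$ contains a tree $T$, all of whose edges are bridges of $G$, with $\mathrm{bd}(G-V(T))=\mathrm{bd}(G)-1$. For every $m$, each graph of sufficiently large bridge-depth contains disjoint connected sets $S_1,\ldots,S_m$ with at least two edges between $S_i$ and $S_{i+1}$ for all $i<m$.*

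**Proof of Theorem 6.1.** Suppose that $\mathcal G$ contains all triangle chains. It is NP-hard to decide whether exactly $j$ of the positive integers $a_1,\ldots,a_m$ sum to a target $s$. Choose an integer $\Upsilon>(m+1)(m+\sum_ia_i)$, let $k=m+1+j$, and take the error function
$$(u_0-\Upsilon)^2+\sum_i(u_i-u_{i-1}-a_iz_i)^2+(u_m-\Upsilon-s)^2+\sum_i(z_i-1)^2,$$
with regression coefficients $u_i$ and $z_i$. Its quadratic part is positive definite, and its graph is a triangle chain.

A solution of the given instance yields error $m-j$. Conversely, suppose that the error is at most $m-j$. By the choice of $\Upsilon$, no $u_i$ is zero, so at least $m-j$ of the $z_i$ are zero. These use up the entire error. Hence exactly $j$ of the $z_i$ equal 1, the others are 0, and $\sum_ia_iz_i=s$.

Now suppose that $\mathcal G$ omits some triangle chain. We first show that $\mathcal G$ has bounded bridge-depth. Take sets $S_1,\ldots,S_{2m}$ as in Theorem 6.2. Two edges between $S_{2i-1}$ and $S_{2i}$ have different endpoints in one of these sets. Split that set into two adjacent connected parts, one containing each endpoint. This gives a triangle minor that is joined to $S_{2i-2}$ and to $S_{2i+1}$, where these exist, at different corners. Contracting the joining edges gives a triangle chain of length $m$. So $m$ is bounded, and hence so is the bridge-depth.

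Next, we show by induction on $\ell$ that for every fixed $t$,
$$\mathrm{bd}(G[U])\le\ell\ \text{ and }\ |\partial U|\le t\quad\Longrightarrow\quad|L(U)|\le n^{O(\log^{21\ell}n)}.$$
For $\ell=0$, the set $U$ is empty. Otherwise, choose a tree as in Theorem 6.2 in each component of $G[U]$, and let $T$ be the union of their node sets. Their edges are bridges. So $T$ induces a forest, and each component of $G[U\setminus T]$ is adjacent to exactly one node of $T$.

Let $H_v$ be the union of the components adjacent to $v$. Then $\partial H_v\subseteq\partial U\cup\{v\}$ and $\mathrm{bd}(G[H_v])\le\ell-1$. The induction hypothesis, with $t+1$ in place of $t$, bounds $|L(H_v)|$. Lemma 4.2 then completes the induction.

Since $\mathcal G$ has bounded treewidth, Lemma 2.4 gives the algorithm. ■

## 7. CONCLUSIONS AND OPEN PROBLEMS

Under ETH, allowing $Z$ to be correlated with every node of a covariance tree raises the complexity of subset selection from polynomial to quasi-polynomial. The budget is responsible for the increase, since the penalized problem remains polynomial. Among minor-closed classes, chains of triangles are the only obstruction to a quasi-polynomial algorithm.

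The main gap is the exponent for trees, where our bounds are $n^{\Omega(\log n)}$ and $n^{O(\log^{21}n)}$. The algorithm of Lemma 2.4 never computes a price function, so any better bound on list sizes immediately improves its running time.

We have not determined which minor-closed classes admit polynomial algorithms, and we do not know the answer even for trees of bounded depth. Finally, the instances of Section 5 are badly conditioned. It would be interesting to know whether exact selection on trees becomes polynomial when the condition number is constant.
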